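# Exact Redundancy Exponent for Sparse Lossy Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study lossy compression of a finite memoryless source under the Hamming distortion, where each reproduced symbol must be a function of $K$ bits of the codeword. According to earlier work, the excess rate over the rate-distortion function decays exponentially in $K$ for a wide class of sources. In this paper, we find the best base-two exponent, defined as a lower limit, over all such decoders and with no restriction on the encoding time. At every nontrivial distortion level it equals an explicit constant $\Lambda$ if the optimal reproduction distribution is dyadic, and $\min\{\Lambda,2\}$ otherwise. In particular, every biased coin has a low-distortion phase in which the exponent equals $2$ outside a dense countable set of distortion levels, and is larger on that set.

---

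A compressed file is more useful when any one of its symbols can be reproduced by reading a few bits. Codes built from sparse matrices have this property, and they pay for it with a rate slightly above Shannon's limit [1]. Our purpose is to find how small this excess can be made.

We first recall the limit itself. Let $\boldsymbol J=(J_1,\dots,J_M)$ have independent symbols, drawn from a strictly positive distribution $P$ on a finite alphabet $\mathcal J$. An encoder maps $\boldsymbol J$ to a codeword $\boldsymbol\xi\in\{0,1\}^N$, and a decoder returns $\hat{\boldsymbol J}=g(\boldsymbol\xi)\in\mathcal J^M$. The distortion is the expected fraction of indexes $\mu$ with $\hat J_\mu\ne J_\mu$. We work in nats, so the rate is $(N/M)\ln2$. The binary entropy function is denoted by $h$ and the relative entropy by $\mathrm{KL}$.

Fix a distortion level $0<D<1-\max P$. Let $\alpha\in(0,\max P)$ be the unique solution of $\sum_y\min\{P(y),\alpha\}=D+\alpha$. Put $w(y)=\min\{P(y),\alpha\}$ and $e^s=(1-D)/\alpha>1$, and define

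$$
Q(z)=\frac{(P(z)-\alpha)_+}{1-D-\alpha},\qquad W(y|z)=w(y)\,e^{s\mathbf 1[y=z]+\gamma(z)},\tag{1}
$$

where $\gamma(z)$ normalizes $W(\cdot|z)$. Call a letter $z$ *active* if $P(z)\ge\alpha$. Then $\gamma(z)=0$ for active letters and $\gamma(z)>0$ for the others. The joint law $Q(z)W(y|z)$ has source marginal $P$ and distortion $D$. Its mutual information is the rate-distortion function [2],

$$
R=R(D)=s(1-D)+\sum_yP(y)\ln\frac{w(y)}{P(y)}>0.\tag{2}
$$

We call $Q$ *dyadic* if all its values are dyadic rationals.

Next we introduce the constraint. A decoder is *$K$-local* if each $g_\mu$ is an arbitrary function of the bits in a fixed set $\mathcal L(\mu)$ of at most $K$ positions. It is *$K$-adaptive* if each $g_\mu$ is computed by a decision tree of depth at most $K$. Let $\varepsilon_K$ be the infimum of $(N/M)\ln2-R$ over all $K$-local codes, of any length, with distortion at most $D$. Define $\varepsilon_K^{\rm ad}\le\varepsilon_K$ in the same way for $K$-adaptive codes.

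Murayama [3] studied the unbiased binary source with each $g_\mu$ a parity of $K$ bits, and reported distortions close to the limit already for $K=2$. For such linear codes, upper bounds were proved in [4] and lower bounds in [5, 6]. Nonlinear sparse decoders were proposed in [7, 8]. For general local decoders, Makhdoumi et al. [9] obtained an excess rate $O(\ln K/K)$. The closest result is due to Mazumdar, Chandar and Wornell [10], who showed for a wide class of sources that the locality needed for an excess rate $\varepsilon$ has order $\log(1/\varepsilon)$. Here we determine the exponent behind this order. Put

$$
b=1-\big(\sqrt{1-D}-\sqrt\alpha\big)^2,\qquad \kappa=\min\{1,\,2(1-\max Q)\},\qquad \Lambda=\frac{\kappa\ln(1/b)}{R},\tag{3}
$$

and let $\delta_K=\max_z\operatorname{dist}(Q(z),2^{-K}\mathbb Z)$.

**Theorem.** *For every $P$ and $D$ as above,*

$$
\liminf_{K\to\infty}\frac1K\log_2\frac1{\varepsilon_K}=\begin{cases}\Lambda&\text{if }Q\text{ is dyadic},\\ \min\{\Lambda,2\}&\text{otherwise}.\end{cases}\tag{4}
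$$

*The lower limit is a limit if $Q$ is dyadic, if $\Lambda\le2$, or if $\delta_K=2^{-K+o(K)}$. In the first two cases $\varepsilon_K^{\rm ad}$ has the same exponent.*

Throughout, $A$ denotes a constant that depends only on $P$ and $D$ and may change from line to line. We will prove three bounds:

$$
\varepsilon_K^{\rm ad}\ge2^{-\Lambda K-o(K)},\tag{5}
$$

$$
\delta_K^2\le AK\varepsilon\ln(2+1/\varepsilon)\quad\text{for every }\varepsilon>\varepsilon_K,\tag{6}
$$

$$
\varepsilon_K\le2^{-(\Lambda-2\eta)K}+K^{O(1)}4^{-K}.\tag{7}
$$

The last holds for every fixed small $\eta>0$ and all large $K$. Its implied constant may depend on $\eta$, and its second term is absent when $Q$ is dyadic.

These bounds give the theorem. Indeed, doubling a number doubles its distance from $\mathbb Z$ as long as that distance is below $1/4$. Hence a non-dyadic $Q$ has $\delta_K\ge2^{-K}/4$ for infinitely many $K$, and for these $K$ the bound (6) gives $\varepsilon_K\ge4^{-K}/(AK^2)$.

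We begin with an inequality used by both lower bounds. Take a code with distortion at most $D$ and rate at most $R+\varepsilon$, and write $\Delta=\varepsilon M$. By concatenating copies we may assume $\Delta\ge1$. We may also assume that the encoder chooses the lexicographically first codeword whose reproduction is nearest to $\boldsymbol J$.

Compare the law of $(\boldsymbol\xi,\boldsymbol J)$ with the law in which $\boldsymbol\xi$ is uniform and $g(\boldsymbol\xi)$ is sent through $W$. The encoder is deterministic, so (1), (2) and the chain rule give

$$
\big[N\ln2-H(\boldsymbol\xi)\big]+E\,\mathrm{KL}\Big(P_{\boldsymbol J|\boldsymbol\xi}\,\Big\|\prod_\mu W(\cdot|\hat J_\mu)\Big)+\sum_\mu E\gamma(\hat J_\mu)\le N\ln2-MR\le\Delta.\tag{8}
$$

All three terms on the left are non-negative.

**Lemma 1.** *For every active letter $z$ and every set $S$ of codeword positions,*

$$
\sum_\mu E\Big(\Pr[\hat J_\mu=z\mid\boldsymbol\xi_S]-Q(z)\Big)^2\le A(\Delta+|S|).
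$$

*Proof.* Let $\phi(y)=(\mathbf 1[y=z]-\alpha)/(1-D-\alpha)$. Its mean is $Q(z)$ under $P$, and $\mathbf 1[z'=z]$ under $W(\cdot|z')$ for active $z'$. Relative entropy with respect to a product law is superadditive. Thus Pinsker's inequality and (8) give

$$
\sum_\mu E\big(E[\phi(J_\mu)|\boldsymbol\xi]-\mathbf 1[\hat J_\mu=z]\big)^2\le A\Delta,
$$

where the third term of (8) accounts for inactive letters. Since the source symbols are independent,

$$
\sum_\mu E\big(E[\phi(J_\mu)|\boldsymbol\xi_S]-Q(z)\big)^2\le A\sum_\mu I(J_\mu;\boldsymbol\xi_S)\le A|S|.
$$

Apply Jensen's inequality, conditionally on $\boldsymbol\xi_S$, to the first estimate and combine it with the second. ∎

We now prove (6). A function of $K$ fair bits takes each value with a probability in $2^{-K}\mathbb Z$, an obstruction that Viola [11] used for succinct data structures. Our difficulty is that the bits are not fair, and a bit read by many outputs can be biased at little cost. We show that such a bit also has little effect on each output.

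Number the codeword positions by decreasing degree, so that position $i$ lies in at most $KM/i$ of the sets $\mathcal L(\mu)$. Let $\nu_0=\lceil\Delta\rceil$, and fix a letter $z$ with $q=Q(z)>0$. For a given $\mu$, list the elements of $\mathcal L(\mu)$ exceeding $\nu_0$ as $i_1<\dots<i_k$. Let $\mathcal F_j$ be generated by the bits with index at most $\nu_0$ together with $\xi_{i_1},\dots,\xi_{i_j}$. Define

$$
m_j=\Pr[\hat J_\mu=z|\mathcal F_j],\qquad e_j=\operatorname{dist}(m_j,2^{-(k-j)}\mathbb Z),\qquad \tau_j=E[(-1)^{\xi_{i_j}}|\mathcal F_{j-1}].
$$

Then $e_k=0$, and we claim that

$$
e_{j-1}\le E[e_j|\mathcal F_{j-1}]+3|\tau_j|\,E\big[|m_j-m_{j-1}|\,\big|\mathcal F_{j-1}\big].\tag{9}
$$

The lattices are nested, so $e_{j-1}\le e_j+|m_j-m_{j-1}|$. This proves (9) when $|\tau_j|\ge1/2$.

When $|\tau_j|<1/2$, let $m^\pm$ and $e^\pm$ be the values of $m_j$ and $e_j$ for the two values of $\xi_{i_j}$. The midpoint of two points of the coarser lattice lies in the finer one, and $|e^+-e^-|\le|m^+-m^-|$. Therefore

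$$
e_{j-1}\le\frac{e^++e^-}2+\frac{|\tau_j|}2|m^+-m^-|\le E[e_j|\mathcal F_{j-1}]+|\tau_j||m^+-m^-|.
$$

The conditional mean of $|m_j-m_{j-1}|$ is $\frac12(1-\tau_j^2)|m^+-m^-|\ge\frac38|m^+-m^-|$, so (9) follows.

Summing (9) over $j$ and $\mu$, we get

$$
M\operatorname{dist}(q,2^{-K}\mathbb Z)\le\sum_\mu E|m_0-q|+3\sum_{\mu,j}E\,|\tau_j||m_j-m_{j-1}|.\tag{10}
$$

The first sum is at most $A\sqrt{M\Delta}$ by Lemma 1. Split the second according to the range $\nu<i_j\le2\nu$, where $\nu=\nu_0,2\nu_0,4\nu_0,\dots$. There are at most $A\ln(2+1/\varepsilon)$ nonempty ranges. Put

$$
\Delta_\nu=\sum_{\nu<i\le2\nu}\big[\ln2-H(\xi_i|\xi_1,\dots,\xi_{i-1})\big],
$$

so that $\sum_\nu\Delta_\nu\le\Delta$ by (8).

Within one range, Pinsker's inequality and the degree bound give $\sum E\tau_j^2\le2KM\Delta_\nu/\nu$. Orthogonality of martingale increments and Lemma 1, applied to the positions up to $2\nu$, give $\sum E(m_j-m_{j-1})^2\le A\nu$. By the Cauchy–Schwarz inequality the range contributes at most $A\sqrt{KM\Delta_\nu}$, in which the scale $\nu$ has cancelled. A second application over the ranges bounds (10) by $A\sqrt{KM\Delta\ln(2+1/\varepsilon)}$. This proves (6).

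We turn to (5). As in [5, 6], the loss comes from codewords that are close to one another, and the comparison with a test channel follows [6]. For a nonlinear decoder we must also show that the neighbors of the chosen codeword behave like the codeword itself.

Consider a $K$-adaptive code. We may assume $\varepsilon\le2^{-\Lambda K}$, so that $N/M\to R/\ln2$. Write $x^i$ for the string $x$ with bit $i$ reversed. Let $\mathcal M(i,x)$ be the set of outputs that read position $i$ on input $x$, and note that $\mathcal M(i,x^i)=\mathcal M(i,x)$. The *view* of $i$ at $x$ consists of $x_i$, the set $\mathcal M(i,x)$, and the letters $g_\mu(x),g_\mu(x^i)$ for $\mu$ in that set. It determines the view of $i$ at $x^i$.

**Lemma 2.** *If each $\psi_i(x)\in[0,1]$ is a function of the view of $i$ at $x$, then*

$$
\sum_iE\psi_i(\boldsymbol\xi^i)=\sum_iE\psi_i(\boldsymbol\xi)+O(M/K^2).
$$

*Proof.* Let $V$ contain each position independently with probability $\rho=K^{-5}$. Obtain $\boldsymbol\zeta$ from $\boldsymbol\xi$ by replacing the bits in $V$ with fresh fair bits. For each fixed $V$,

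$$
\sum_{i\in V}\big[\ln2-H(\xi_i|\boldsymbol\xi_{V^c})\big]\le N\ln2-H(\boldsymbol\xi)\le\Delta.
$$

Moreover, $H(\zeta_i|\boldsymbol\zeta_{\ne i})$ is at least the mean of $H(\xi_i|\boldsymbol\xi_{V^c})$ given $i\in V$. Hence $\sum_i[\ln2-H(\zeta_i|\boldsymbol\zeta_{\ne i})]\le\Delta/\rho$. By Pinsker's inequality, the total variation distances between the laws of $\boldsymbol\zeta$ and $\boldsymbol\zeta^i$ sum to at most $\sqrt{2N\Delta/\rho}$. This proves the statement with $\boldsymbol\zeta$ in place of $\boldsymbol\xi$.

Call an output *disturbed* if it reads a position of $V$ on $\boldsymbol\xi$ or on some $\boldsymbol\xi^j$. This has probability at most $2K^2\rho$. The view of $i$ is the same at $\boldsymbol\xi$ and $\boldsymbol\zeta$ unless $i\in V$ or a disturbed output reads $i$ on one of these two strings. The expected number of such $i$ is at most $\rho N+4K^3\rho M=O(M/K^2)$. ∎

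Let $S_i(x)=\{\mu:g_\mu(x)\ne g_\mu(x^i)\}$. Call $i$ *light* at $x$ if $|\mathcal M(i,x)|\le K^2$. Call it *regular* if, in addition, $S_i(x)$ is nonempty and all letters in its view are active. On average, only $o(N)$ positions fail to be regular at $\boldsymbol\xi$, for three reasons.

- At most $M/K$ positions are not light.
- By (8), on average at most $AK\Delta$ positions are read by an output with an inactive letter. Lemma 2 transfers this estimate to the letters $g_\mu(\boldsymbol\xi^i)$, with error $o(N)$.
- The tie-breaking rule excludes the event that $S_i(\boldsymbol\xi)=\emptyset$ and $\xi_i=1$. Lemma 2 then bounds the number of $i$ with $S_i(\boldsymbol\xi)=\emptyset$ and $\xi_i=0$.

Let $z_*$ maximize $Q$, and let $n_i(x)$ count the $\mu\in\mathcal M(i,x)$ with $g_\mu(x)\ne z_*$. Then $|S_i(x)|\le n_i(x)+n_i(x^i)$. Lemma 1 with $S=\emptyset$ gives $\sum_iEn_i(\boldsymbol\xi)\le(1-\max Q+o(1))KM$. Apply Lemma 2 to $\psi_i=K^{-2}n_i\mathbf 1[i\text{ light}]$, and use also the trivial bound $\sum_i|S_i|\le KM$. We obtain

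$$
E\sum_{i\text{ light}}|S_i(\boldsymbol\xi)|\le(\kappa+o(1))KM.
$$

Fix $0<\eta<1$ and put $c_*=(1+\eta)\kappa KM/N$. By Markov's inequality, for large $K$ there are on average at least $\eta N/3$ regular positions with $|S_i|\le c_*$. Each such $S_i$ meets at most $K^3$ others. We can therefore select a fraction at least $1/(K^3+1)$ of them with disjoint sets $S_i$.

Under the law $\prod_\mu W(\cdot|g_\mu(x))$, reversing a selected bit changes the number of correct symbols by a sum of $|S_i|$ independent steps. Each step is $+1$ with probability $\alpha$, $-1$ with probability $1-D$, and $0$ otherwise. The minimum of its moment generating function is $b$. By Cramér's theorem, the sum is positive with probability at least $b^{c_*}e^{-o(K)}$, uniformly for $1\le|S_i|\le c_*$.

These events are independent for the selected bits. None of them can occur under the true law of $\boldsymbol J$ given $\boldsymbol\xi=x$, because the encoder is optimal. A law supported on an event of reference probability $p$ has relative entropy at least $\ln(1/p)$. The middle term of (8) thus gives

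$$
\Delta\ge\frac{\eta N}{3(K^3+1)}\,b^{c_*}e^{-o(K)}\ge M\,2^{-(1+\eta)\Lambda K-o(K)}.
$$

Since $\eta$ is arbitrary, (5) follows.

Next we construct codes that satisfy (7). The proof of (5) indicates what is required: reversing a bit should change a fraction $\kappa$ of the symbols that read it. If each symbol changed independently with probability $\kappa<1$, it would contribute a factor $1-\kappa+\kappa b$, which exceeds $b^\kappa$. We remove this fluctuation by producing symbols in blocks.

**Lemma 3.** *For every $G$ there is a random pair of words $(\boldsymbol z^0,\boldsymbol z^1)$, each with law $Q^G$, that always differ in at least $\kappa G-2$ places. If $Q$ is dyadic, the joint law can be chosen dyadic.*

*Proof.* If $\max Q\le1/2$, divide a unit circle into arcs of lengths $Q(z)$. Two antipodal uniform points almost surely give different letters. Repeat this independently in each place.

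Otherwise let $q=1-\max Q<1/2$. Let $X$ be binomial with parameters $G,q$ and mass function $p$. Put $G'=G+1$ and $m=\lfloor2qG'\rfloor-1\ge\kappa G-2$. We have $p(a)/p(a-1)=(G'/a-1)\,q/(1-q)$. For positive integers with $a+a'=m+1$,

$$
\Big(\frac{G'}a-1\Big)\Big(\frac{G'}{a'}-1\Big)=1+\frac{G'(G'-m-1)}{aa'}\ge\Big(\frac{2G'}{m+1}-1\Big)^2\ge\Big(\frac{1-q}q\Big)^2.
$$

Pairing the ratios in this way gives $p(j)\le p(m-j)$ for $0\le j\le m/2$. Thus $X$ stochastically dominates $m-X$. Since $q<1/2$, it is dominated by $G-X$.

Let $\chi$ be the quantile function of $X$, and let $U$ be uniform on $(0,1)$. Then $X^0=\chi(U)$ and $X^1=\chi(1-U)$ satisfy $m\le X^0+X^1\le G$ almost surely. Choose uniformly two disjoint sets of places, of sizes $X^0$ and $X^1$. Each word has independent letters of law $Q(\cdot\,|\,z\ne z_*)$ on its own set, and the letter $z_*$ elsewhere. The two words have law $Q^G$ and differ in $X^0+X^1$ places.

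The admissible joint laws form a nonempty face of a transportation polytope. The entries of a vertex are integer combinations of the marginal probabilities, so they are dyadic when $Q$ is. ∎

Fix $0<\eta<\Lambda/2$ and put $\beta=b^{\kappa G-2}$. Since $b^\kappa=e^{-\Lambda R}$, we can choose $G$ and then $\ell$ such that

$$
(30\beta)^{1/G}\le e^{-(\Lambda-\eta)R},\qquad|\mathcal J|^{2G}2^{-\ell}\le\beta.\tag{11}
$$

Put $c=(1-b)/12$ and $r=GR/\ln2$. Choose $\theta_1\in(0,1/4)$ and then an even integer $t\ge2$ such that

$$
2r\,h(2\theta_1)\le c,\qquad(\min P)^{-G}(1-2\theta_1)^{t-2}\le r/8.\tag{12}
$$

None of these constants depends on $K$, which we now take large.

We first build a gate $F:\{0,1\}^k\to\mathcal J^G$, where $k$ is the largest even integer not exceeding $K$. Let $\sigma_0$ be the parity of all $k$ inputs. Let $\sigma_1,\dots,\sigma_\ell$ be the parities of disjoint groups of $t$ inputs. These linear forms span a binary code with even weights and minimum distance at least $t$.

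As long as possible, adjoin an even-weight form at distance at least $t$ from the current span. The process stops only when $k^t$ times the size of the span is at least $2^{k-1}$. We thus obtain independent forms $\sigma_0,\dots,\sigma_L$ with $L\ge k-2-t\log_2k$. This use of a linear code is the standard one for resilient functions [12].

Divide $[0,1)$ into half-open intervals whose lengths are the probabilities of the pairs in Lemma 3. On input $u$, the binary number $0.\sigma_1\cdots\sigma_L$ selects a pair, and the gate outputs $F(u)=\boldsymbol z^{\sigma_0}$. The gate has three properties.

- It is unchanged when all inputs are reversed.
- Every function of $F(u)$ has vanishing Fourier coefficients in degrees $1,\dots,t-1$.
- For uniform $u$, the law $\tilde Q$ of $F(u)$ is within $O(2^{-L})$ of $Q^G$. It equals $Q^G$ if $Q$ is dyadic.

We absorb the rounding error into the test channel, where it costs only its square. Let $\Pi=Q^GW^G$, a strictly positive law on $\mathcal J^G\times(\operatorname{supp}Q)^G$. Add $P^G\otimes(\tilde Q-Q^G)$ to it. Then restore the distortion by adding an $O(2^{-L})$ multiple of a fixed signed array with zero marginals and nonzero total distortion. Such an array exists because $\operatorname{supp}Q$ has at least two letters.

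The result is a positive law $\tilde\Pi=\Pi+O(2^{-L})$ with marginals $P^G$ and $\tilde Q$ and distortion $D$. Its mutual information satisfies

$$
\tilde I\le\mathrm{KL}(\tilde\Pi\|\Pi)+E_{\tilde\Pi}\ln\frac{W^G}{P^G}=GR+O(4^{-L}),\tag{13}
$$

since by (1) the expectation depends only on the source marginal and the distortion. There is no error term when $Q$ is dyadic.

Let $\tilde W(\boldsymbol y|\boldsymbol z)$ be the corresponding channel, and put

$$
B(u,u')=\sum_{\boldsymbol y}\sqrt{\tilde W(\boldsymbol y|F(u))\,\tilde W(\boldsymbol y|F(u'))}.
$$

If $F(u)$ and $F(u')$ differ in $d$ places, then $B=b^d+o(1)$ as $K\to\infty$. For uniform $u$ we claim that

$$
EB(u,u')\le4\beta\quad\text{if one uniformly chosen input is reversed},\tag{14}
$$

$$
EB(u,u')\le1-c\min\{1,k\theta\}\quad\text{if inputs are reversed independently at rate }\theta\le\tfrac12.\tag{15}
$$

For (14), the forms $\sigma_1,\dots,\sigma_\ell$ already determine the selected pair, except with probability at most $|\mathcal J|^{2G}2^{-\ell}\le\beta$. The reversed input affects these forms with probability $\ell t/k=o(1)$. In all other cases the two words of the pair are exchanged, and $B\le\beta+o(1)$.

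For (15), note that (14) and $4\beta<1/2$ show that a single reversal changes $F$ with probability at least $1/2$. If $k\theta\le1$, exactly one input is reversed with probability at least $k\theta/e$. The Fourier expansion shows that $\Pr[F(u)\ne F(u')]$ is nondecreasing on $0\le\theta\le1/2$. This probability is therefore at least $\min\{1,k\theta\}/6$. Finally, $B\le(1+b)/2$ whenever the outputs differ.

We now connect $n$ copies of the gate through a sparse random graph, in the manner of [3]. Let $\varepsilon$ be $2^{-(\Lambda-2\eta)K}$ plus the error bound in (13). Put $M=Gn$ and $N=\lceil M(R+\varepsilon)/\ln2\rceil$, so that $r\le N/n\le2r$. Give each codeword bit $C$ or $C+1$ sockets, $kn$ in total, where

$$
C=\lfloor kn/N\rfloor=\frac{K\ln2}{GR}-O(1).
$$

Match the sockets uniformly at random to the gate inputs, and negate each input independently with probability $1/2$. The matching and the negations are a fixed part of the decoder, which is $K$-local. From here on $K$ is fixed and $n\to\infty$.

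To evaluate the code we use the soft-covering method [13]. Choose a uniform codeword, let $u_a$ be the input of gate $a$, and draw $\boldsymbol Y_a$ from $\tilde W(\cdot|F(u_a))$. Because of the negations, the $u_a$ are independent, uniform, and independent of the matching. For a set $T$ of codeword positions, let $u_a^T$ be the input after the bits in $T$ are reversed. Given the decoder, the density of $\boldsymbol Y$ with respect to $P^M$, evaluated at $\boldsymbol Y$, is

$$
Z=2^{-N}\sum_T\prod_a\frac{\tilde W(\boldsymbol Y_a|F(u_a^T))}{P^G(\boldsymbol Y_a)}.\tag{16}
$$

We will show that $E\ln Z=o(n)$.

If $T$ owns $m=\theta kn$ sockets, the reversed gate inputs form a uniform $m$-subset. The mean of a non-negative function of this subset is at most $kn+1$ times its mean under independent reversals at rate $\theta$, because $m$ is a mode of the corresponding binomial law. Split $Z=Z_{\rm far}+Z_{\rm near}$, where the first part contains the sets with $\theta_1\le\theta\le1-\theta_1$.

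For the far part, put $\rho=1-2\theta$ and $f_{\boldsymbol y}(u)=\tilde W(\boldsymbol y|F(u))/P^G(\boldsymbol y)$. This function has mean one. Under independent reversals, the Fourier property of the gate and (12) bound the mean of one factor in (16) by

$$
\sum_{\boldsymbol y}P^G(\boldsymbol y)\,Ef_{\boldsymbol y}(u)f_{\boldsymbol y}(u')\le1+(\min P)^{-G}|\rho|^t\le e^{r\rho^2/8}.
$$

For uniform $T$, the variable $\rho$ is a sum of independent signs whose squared weights total at most $2/N$. Hence $Ee^{N\rho^2/8}\le\sqrt2$, and

$$
EZ_{\rm far}\le\sqrt2\,(kn+1).\tag{17}
$$

For the near part, complementary sets give equal terms. Thus

$$
Z_{\rm near}=2^{1-N}\,\Sigma\,\prod_a\frac{\tilde W(\boldsymbol Y_a|F(u_a))}{P^G(\boldsymbol Y_a)},\qquad \Sigma=\sum_{T:\,\theta<\theta_1}\prod_a\frac{\tilde W(\boldsymbol Y_a|F(u_a^T))}{\tilde W(\boldsymbol Y_a|F(u_a))}.
$$

Subadditivity of the square root gives

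$$
E\sqrt\Sigma\le\sum_{T:\,\theta<\theta_1}E\prod_aB(u_a,u_a^T).\tag{18}
$$

Consider first the sets with $0<k\theta\le(4\beta)^2$. Let

$$
\Psi(\lambda)=\sum_{V\subseteq\{1,\dots,k\}}\lambda^{|V|}\,EB(u,u^V),
$$

where $u^V$ is $u$ with the inputs in $V$ reversed. The term of $T$ in (18) is the coefficient of $\lambda^m$ in $\Psi(\lambda)^n$, divided by $\binom{kn}m\ge\theta^{-m}$. At $\lambda=\theta/(4\beta)$ we have $k\lambda\le1$, so (14) gives

$$
\Psi(\lambda)\le1+4\beta k\lambda+(k\lambda)^2\le e^{2k\theta}.
$$

The term is therefore at most $(4e^2\beta)^m\le(30\beta)^{C|T|}$. Together with the empty set, these sets contribute at most $\exp[N(30\beta)^C]$.

Consider next $(4\beta)^2/k<\theta<\theta_1$. Since $|T|\le2\theta N$, at most $e^{Nh(2\theta)}$ sets have a given value of $m$. By (15) their total contribution is at most

$$
(kn+1)\exp\big[n\big(2r\,h(2\theta)-c\min\{1,k\theta\}\big)\big].
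$$

The exponent is non-positive. This follows from (12) when $k\theta\ge1$. Otherwise it follows from $2r\,h(2/k)\le c(4\beta)^2$, which holds for large $K$.

We conclude that $E\sqrt\Sigma\le\exp[N(30\beta)^C]+(kn+1)^2$. By Markov's inequality and the law of large numbers, with probability tending to one,

$$
\ln Z_{\rm near}\le-N\ln2+n\tilde I+2N(30\beta)^C+o(n).
$$

By (11), $(30\beta)^C=O(2^{-(\Lambda-\eta)K})$. The right side is then negative, by (13) and the choice of $\varepsilon$. Together with (17), this shows that $Z\le n^2$ with probability tending to one. As $Z\le(\min P)^{-M}$ always, the mean relative entropy $E\ln Z$ is $o(n)$.

Marton's inequality [14] states that any law $P'$ on $\mathcal J^M$ can be coupled with $P^M$ so that the expected Hamming distance is at most $\sqrt{M\,\mathrm{KL}(P'\|P^M)/2}$. We may therefore couple $\boldsymbol Y$ with the true source at an average cost of $o(M)$ symbols. The average distortion between $\boldsymbol Y$ and the word that generated it is exactly $D$. Hence some decoder of the ensemble has distortion at most $D+o(1)$ under optimal encoding. Appending $o(M)$ further source symbols, stored without compression, lowers the distortion to at most $D$ at a cost $o(1)$ in rate. This proves (7) and completes the proof of the theorem. ∎

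Finally, we evaluate the result for a coin with $P(1)=p\le1/2$. Here $\alpha=D$, and

$$
Q(1)=\frac{p-D}{1-2D},\qquad\Lambda=\frac{p-D}{1-2D}\cdot\frac{-\ln[4D(1-D)]}{h(p)-h(D)}.\tag{19}
$$

For the unbiased source of [3], $Q$ is dyadic at every distortion level, so the obstruction (6) never appears.

For every $p<1/2$ there are two phases. As $D\to p$, the value of $\Lambda$ tends to $-\ln(1-x^2)/(2x\tanh^{-1}x)\le1$, where $x=1-2p$. At high distortion the exponent is therefore $\Lambda$, and adaptive reading does not improve it. As $D\to0$, the value of $\Lambda$ diverges; for $p=0.4$ it passes $2$ near $D=0.012$. Wherever $\Lambda>2$, the exponent of $K$-local decoders equals $2$, except on the dense countable set of levels at which $Q(1)$ is dyadic. In that phase it is nowhere continuous as a function of $D$.

Several questions remain. The proof of (6) reads the bits in a fixed order, and it does not determine the exponent of adaptive decoders when $\Lambda>2$ and $Q$ is not dyadic. Other distortion measures are not covered here. Our encoder is an exhaustive search, and we do not know whether an iteration of the Thouless-Anderson-Palmer type can attain the same exponent.

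---

[1] C. E. Shannon, IRE Nat. Conv. Rec. **7**, part 4, 142 (1959).

[2] V. Erokhin, Theory Probab. Appl. **3**, 97 (1958).

[3] T. Murayama, *Thouless-Anderson-Palmer approach for lossy compression*, arXiv:cond-mat/0310440.

[4] E. Martinian and M. J. Wainwright, arXiv:cs/0602046.

[5] A. G. Dimakis, M. J. Wainwright, and K. Ramchandran, arXiv:0808.2073.

[6] S. Kudekar and R. Urbanke, arXiv:0804.1697.

[7] S. Ciliberti, M. Mézard, and R. Zecchina, Phys. Rev. Lett. **95**, 038701 (2005).

[8] A. Gupta and S. Verdú, IEEE Trans. Inf. Theory **55**, 1961 (2009).

[9] A. Makhdoumi, S.-L. Huang, M. Médard, and Y. Polyanskiy, arXiv:1308.5239.

[10] A. Mazumdar, V. Chandar, and G. W. Wornell, *Local recovery in data compression for general sources*, in Proc. IEEE International Symposium on Information Theory (2015).

[11] E. Viola, SIAM J. Comput. **41**, 1593 (2012).

[12] B. Chor, O. Goldreich, J. Håstad, J. Friedman, S. Rudich, and R. Smolensky, in Proc. 26th IEEE Symposium on Foundations of Computer Science (1985), p. 396.

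[13] A. D. Wyner, IEEE Trans. Inf. Theory **21**, 163 (1975); T. S. Han and S. Verdú, *ibid.* **39**, 752 (1993).

[14] K. Marton, IEEE Trans. Inf. Theory **32**, 445 (1986).
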